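# A Multi-Epoch Finite-Population Law for Convex Federated Learning under Computation Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a device's battery limits how many datapoint gradients it can compute. We determine the best loss gap attainable when each device can afford $r$ epochs, for every $r$ within $1/2$ of a fixed integer $p\ge2$. The setting is black-box training on $N$ smooth, convex, Lipschitz datapoint losses, with unrestricted dimension, free communication, and at least $\sqrt N$ datapoints per device. As $r$ rises towards $p$, the minimax gap has order $((p-r)/N)^{1-2^{-p}}$. This is a multi-epoch form of the finite-population correction for sampling without replacement. The decrease stalls when $p-r$ reaches $N^{-1/(3\cdot2^p-2)}$, and resumes under a different law equally far above $p$. In particular, exactly two epochs give $\Theta(N^{-33/40})$ and exactly three give $\Theta(N^{-161/176})$. The lower bound covers all randomized methods. The matching algorithm withholds a small random part of the data from one epoch.

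## I. Introduction

The computation energy of an edge device is proportional to the number of datapoints it processes. Nickel et al. [1] use this model to tune the minibatch sizes of their delay-aware algorithm `StoFedDelAv` under battery constraints. Their analysis rests on a bound of order $\sqrt{(1-n/N_i)/n}$ on the noise of $n$ samples drawn without replacement from $N_i$ datapoints. The finite-population factor $1-n/N_i$ makes the last few datapoints of a minibatch especially valuable.

That factor describes a single gradient estimate. We ask whether a similar factor governs an entire training run, and how small the loss gap can be for a given computation budget when the algorithm is unrestricted.

### A. Related Works

Delay-aware FL was developed in [1]–[3]. These works optimize upper bounds for particular algorithms, so they do not show how much further any method could go.

With free communication, FL is finite-sum optimization, where variance reduction [4], [5] applies. The closest upper bound is that of Song et al. [6], whose method has error $O(N^{-1+2^{-k}})$ after $k$ outer loops; see also [7]. Each loop uses a full gradient and $\Theta(N)$ further samples. The closest lower bound is the $\Omega(N+\sqrt{N/\varepsilon})$ query bound of Woodworth and Srebro [8]; see also [9]. At a fixed number $p\ge2$ of epochs, it forces only error $\Omega(1/N)$. Bounds for shuffled SGD [10], [11] concern one algorithm. These results do not resolve what happens as the budget crosses $p$ epochs.

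We borrow several techniques. The permutation coupling in Lemma 1 follows [10]. Lemma 2 combines algorithmic stability [12] with the recursive deletion used in the cavity method [13]. Random embeddings and chains with flat regions come from [8], [14]. Confining queries by taking a maximum with a known function appears in [15].

### B. Outline and Summary of Contributions

- We propose `HoldBack`, which skips a random set of datapoints once and spends the saved energy on short correction phases (Sec. II). Its analysis gives a dimension-free bound on the error on the skipped set, although the models depend on that set (Sec. III).
- We prove matching lower bounds by coupling two chains that progress at different speeds (Sec. IV-A). They apply to `StoFedDelAv` for every delay, combiner weight, and minibatch schedule.
- Under the conditions in the abstract, we obtain the minimax gap across every epoch boundary $p\ge2$, up to constants depending on $p$ (Theorem 1). With unequal batteries, the weakest device determines this order whenever it holds a fixed share of the data (Corollary 1).

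## II. System Model and Algorithm

### A. Network and Machine Learning Model

Device $i$ holds $N_i$ datapoints, and $N=\sum_iN_i$. Datapoint $j\in[N]$ has loss $f_j$, and the global loss is $F=\frac1N\sum_jf_j$.

**Assumption 1.** *Each $f_j$ is convex, $L$-Lipschitz, and $\beta$-smooth on a Euclidean space. The function $F$ has a minimizer $w^\star$ with $\|w^\star\|\le R$.*

This is stronger than the assumptions of [1]. Their dissimilarity bound holds with $\delta_i=2L$. With one-hot features, their data variability condition holds with $\Theta_i=\sqrt2L$ and $S_i=1$. Our lower bounds therefore hold in their setting, while our upper bounds need convexity and smoothness of each datapoint loss.

Rescaling losses and models changes only constants, so we take $L=\beta=R=1$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$, and $N$ is always sufficiently large in terms of $p$.

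**Definition 1.** *An evaluation at $(j,w)$ returns $f_j(w)$ and $\nabla f_j(w)$. A randomized adaptive method has budget $r$ if it accesses the losses only by evaluations, and always makes at most $rN_i$ of them on device $i$. The minimax gap $\mathcal E(r)$ is the infimum, over such methods, of the worst-case value of $\mathbb E[F(\hat w)-F(w^\star)]$ over all dimensions and all losses satisfying Assumption 1. Here $\hat w$ is the output.*

For `StoFedDelAv`, this budget reads $\tau\sum_kn_i(k)\le rN_i$. It is the computation part of constraints C3–C4 in [1].

We use the following scales, where $q\in[q_*,1/2]$ is a parameter:
$$q_*=N^{-1/(3\cdot2^p-2)},\qquad \lambda_l(\kappa)=(\kappa/N)^{1-2^{-l}},$$
$$\lambda_l=\lambda_l(q),\qquad \epsilon_l=\lambda_l(1),\qquad o_l=\sqrt{\epsilon_l/(qN)}.$$
They satisfy $\lambda_l(\kappa)^2=\kappa\lambda_{l-1}(\kappa)/N$. Since $1/N\le q^{3\cdot2^p-2}$, for $0\le l\le p$ we have
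$$o_l/\lambda_l=N^{-2^{-l-1}}q^{-3/2+2^{-l}}\le q^{\frac32(2^{p-l}-1)}\le q^{p-l}.\tag{1}$$
In particular, $o_p=\lambda_p$ when $q=q_*$. Also, $qN^{2^{-p}}\to\infty$ uniformly in $q$.

### B. `HoldBack` Algorithm

Put each datapoint in a set $U$ independently with probability $q$. Let $c=1/(16p)$. Draw independent variables $\nu_{l,j},\nu'_{l,j}$, each equal to $1/c-1$ with probability $c$ and to $-1$ otherwise. They have mean zero and variance at most $1/c$. Each datapoint has a stored gradient $\mu_j$, initially zero, and $\bar\mu$ denotes their average.

For $l=1,\dots,p$, perform the following steps.

1. **Pass.** Set $\omega_j=1+\nu'_{l,j}\mathbb 1[j\in U]$ and
$$h_j(w)=\omega_j\big(f_j(w)-\langle\mu_j,w\rangle\big)+\langle\bar\mu,w\rangle.$$
Starting from $0$, take one gradient step on each $h_j$ in a fresh uniformly random order, projecting onto the unit ball. The step size is $\frac c6(N\epsilon_{l-1})^{-1/2}$. Let $a_j$ be the iterate at which $j$ is reached. No evaluation is needed when $\omega_j=0$.

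2. **Estimate.** Compute $\hat g=\frac1N\sum_j\nabla f_j(a_j)+\hat b_l$, where
$$\hat b_l=\frac1N\sum_{j\in U}\nu_{l,j}\big(\nabla f_j(a_j)-\mu_j\big).$$
For $j\notin U$, the gradient is already known. For $j\in U$ with $\nu_{l,j}=-1$, it cancels and is not evaluated.

3. **Correct.** Starting from $0$, take $s=\lceil cqN\rceil$ SGD steps with gradient estimate
$$\nabla f_J(w)-\nabla f_J(a_J)+\hat g+\lambda_lw,$$
where each $J$ is independent and uniform on $[N]$. The step size is $\frac18(s\epsilon_l)^{-1/2}$. Let $\hat w_l$ be the average of the $s$ iterates at which steps were taken.

4. **Store.** If $l<p$, set $\mu_j=\nabla f_j(a_j)$ for $j\notin U$ and $\mu_j=\nabla f_j(\hat w_l)$ for $j\in U$.

The output is $\hat w_p$. Apart from sampled evaluations, each datapoint in $U$ is processed only $p-1$ times. This saving pays for all the correction phases.

## III. Convergence Analysis of `HoldBack`

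All proofs are in the Appendix. Write $g_j=\nabla f_j(w^\star)$. We first show that a shuffled pass computes gradients close to their values at the optimum.

**Lemma 1.** *Let $h_1,\dots,h_N$ be convex and $\Lambda$-smooth, and let $\|w^\star\|\le1$. Put $v_j=\nabla h_j(w^\star)$, $\bar v=\frac1N\sum_jv_j$, and $V=\frac1N\sum_j\|v_j\|^2$. A pass as in Step 1, with any step size $\eta\le1/(6\Lambda)$, satisfies*
$$\frac1N\sum_j\mathbb E\|\nabla h_j(a_j)-v_j\|^2\le\Lambda\Big(\frac1{\eta N}+8\eta V+4\|\bar v\|\Big).$$

The main difficulty is Step 4. Since $\hat w_l$ depends on $U$, its mean squared gradient error on $U$ could be about $1/q$ times its error on the whole dataset. We therefore compare the algorithm with an ideal process in which a datapoint never influences the model at which it is evaluated.

Let $P_l(b)$ be the minimizer of $F(w)+\langle b,w\rangle+\frac{\lambda_l}2\|w\|^2$. For every $A\subseteq[N]$, set $\mu_j^0(A)=0$ and define
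$$b_l(A)=\frac1N\sum_{j\in A}\nu_{l,j}\big(g_j-\mu_j^{l-1}(A\setminus\{j\})\big),$$
$$z_l(A)=P_l(b_l(A)),\qquad \mu_j^l(A)=\nabla f_j(z_l(A)).$$
This process is used only in the analysis.

**Lemma 2.** *Under Assumption 1, for $1\le l\le p$,*
$$\mathbb E\|b_l(U)\|^2\lesssim\lambda_l^2,\qquad \mathbb E\sum_{k\in U}\|z_l(U)-z_l(U\setminus\{k\})\|^2\lesssim1.$$

We then pay the factor $1/q$ only on the difference between the real and ideal processes. Inequality (1) leaves enough room to do so at every stage.

**Proposition 1.** *Let $p\ge1$, $q\in[q_*,1/2]$, and $N_i\ge\sqrt N$ for all $i$. Then*

*(a) $\mathcal E(p-q/2)\lesssim\lambda_p$;*

*(b) $\mathcal E(p+q)\lesssim o_p$.*

## IV. Limits of the Energy–Loss Trade-off

### A. Lower Bound Construction

Let $\theta,e_1,\dots,e_N$ be an orthonormal basis of $\mathbb R^{N+1}$, and let $\bar e=\frac1N\sum_je_j$. For $0<\kappa\le N$, define
$$\xi_j^\kappa=\theta+\sqrt{N/\kappa}\,(e_j-\bar e).$$
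These vectors average to $\theta$ and satisfy $\|\xi_j^\kappa\|^2\le2N/\kappa$. For small $\kappa$, the direction $\theta$ stays hidden until nearly all of them have been seen.

**Lemma 3.** *(i) For every $\mathbf c\in\mathbb R^N$, with entrywise mean $\bar c$ and variance $\operatorname{Var}(\mathbf c)$, there is a vector $Z^\kappa(\mathbf c)$ such that*
$$\langle Z^\kappa(\mathbf c),\xi_j^\kappa\rangle=c_j\ \ \forall j,\qquad \langle Z^\kappa(\mathbf c),\theta\rangle=\bar c,\qquad \|Z^\kappa(\mathbf c)\|^2=\bar c^2+\kappa\operatorname{Var}(\mathbf c).$$

*(ii) If $|K|=k\ge1$ and $v\in\operatorname{span}\{\xi_j^\kappa:j\notin K\}$, then*
$$|\langle\theta,v\rangle|\le\sqrt{\kappa N/k}\,\|v\|,\qquad |\langle\xi_j^\kappa,v\rangle|\le\big(1+\sqrt{N/(\kappa k)}\big)\|v\|\quad(j\in K).$$

Let $\chi(s)=\max\{s,0\}$ for $|s|\ge1$, and $\chi(s)=(s+1)^2/4$ otherwise. For $u>0$, define a *link*
$$\mathsf L(u,m;\gamma,s)=u\,\chi(\gamma-ms/u)\ \ge\ u\gamma-ms.\tag{2}$$
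A link is *active* if its argument $\gamma-ms/u$ exceeds $-1$. Otherwise its gradient is zero. It is *saturated* if the argument is at least $1$, in which case (2) is an equality.

A chain on blocks $x_1,\dots,x_k\in\mathbb R^{N+1}$ is
$$C_j^{\kappa,k}(x)=-\lambda_1(\kappa)\langle\xi_j^\kappa,x_1\rangle+\sum_{l=2}^k\mathsf L\big(\lambda_{l-1}(\kappa),\lambda_l(\kappa);\langle\theta,x_{l-1}\rangle-3,\langle\xi_j^\kappa,x_l\rangle\big).$$
We call $\langle\theta,x_l\rangle$ the *gate* of block $l$.

Fix $p\ge2$, $\kappa_0=1/(500p)$, and $q\in[q_*,\kappa_0]$. Our instance has $2p$ blocks: $x_1,\dots,x_{p-1}$, then $x'_1,\dots,x'_p$, and a final block $(y,y')\in\mathbb R^{2N+2}$. Put
$$\gamma=\langle\theta,x_{p-1}\rangle,\quad \gamma'=\langle\theta,x'_p\rangle,\quad u'=\lambda_p(\kappa_0),\quad u=\lambda_{p-1}-u'.$$
With weights $m,m'$ chosen in the proof, define
$$\begin{aligned}\varphi_j={}&C_j^{q,p-1}(x)+C_j^{\kappa_0,p}(x')\\&+\underbrace{\mathsf L\big(u,m;\gamma-3,\langle\xi_j^q,y\rangle\big)}_{\text{mask link}}+\underbrace{\mathsf L\big(u',m';\gamma+\gamma'-16,\langle\xi_j^{1/q},y'\rangle\big)}_{\text{signal link}}.\end{aligned}\tag{3}$$

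The first chain leaves only about one epoch for the final block. The second keeps the signal link inactive for most of that epoch. On a typical first visit, the signal can be active only when the mask is saturated, so separating the two requires a second visit. A method must therefore either miss too many masks or separate too few signals.

The next lemma makes this reasoning apply to arbitrary methods.

**Lemma 4.** *Let $\varphi_j$ be continuously differentiable functions of finitely many blocks. Embed the blocks in copies of $\mathbb R^D$ by independent uniformly random isometries $Q_b$. Suppose a deterministic method chooses at most $M$ points $w^t$, and evaluates one of the functions $w\mapsto\varphi_j((Q_b^\top w_b)_b)$ at some of them. Let $V_b^t$ be the span of the block gradients $\nabla_b\varphi_j$ at the evaluations before time $t$. For any $\varepsilon>0$ and sufficiently large $D$, with probability at least $1/2$,*
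$$\operatorname{dist}(Q_b^\top w_b^t,V_b^t)\le\varepsilon\|w_b^t\|\quad\text{for all }b,t.$$

**Proposition 2.** *Let $p\ge2$ and $q\in[q_*,\kappa_0]$. Over the losses of Assumption 1 in unrestricted dimension, every randomized method making at most $T$ evaluations in total has worst-case expected gap*

*(a) $\gtrsim\lambda_p$, if $T\le(p-100pq)N$;*

*(b) $\gtrsim o_p$, if $T\le(p+q)N$.*

*This remains true if the method outputs a list of prescribed finite length and is scored by its best entry.*

The bounds thus survive pooling the batteries. They also cover the output rule of [1], which selects the best aggregated model at no charge.

### B. The Minimax Gap

**Theorem 1.** *Fix an integer $p\ge2$. Under Assumption 1 and Definition 1, suppose $N$ is sufficiently large and $N_i\ge\sqrt N$ for all $i$. Uniformly over $|r-p|\le1/2$,*
$$\mathcal E(r)\asymp\begin{cases}\big((p-r)/N\big)^{1-2^{-p}},& r\le p-q_*,\\[2pt] (q_*/N)^{1-2^{-p}},&|r-p|\le q_*,\\[2pt] N^{-1+2^{-p-1}}(r-p)^{-1/2},& r\ge p+q_*.\end{cases}\tag{4}$$
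*In particular,*
$$\mathcal E(p)\asymp N^{-(1-2^{-p})\frac{3\cdot2^p-1}{3\cdot2^p-2}}.$$

Formally setting $p=1$ in the first line gives $\sqrt{(1-r)/N}$. This is the order of the noise bound in [1] for a minibatch containing a fraction $r\ge1/2$ of the data. The finite-population factor therefore returns at every later epoch, with exponents $3/4,7/8,\dots$ in place of $1/2$. It stops short of zero because some evaluations must be kept to correct gradients computed early in the last epoch.

**Corollary 1.** *Give device $i$ its own budget $r_iN_i$, and let $r=\min_ir_i$. Suppose the conditions of Theorem 1 hold, and a device attaining the minimum holds at least $\rho N$ datapoints. Then the minimax gap still satisfies (4) for large $N$, with constants depending on $p$ and $\rho$.*

## V. Conclusion and Future Work

We determined the minimax trade-off between gradient evaluations and convex training loss across every fixed epoch boundary from the second onwards. The lower bound holds for any delay, but uses a very large model dimension. The upper bound stores information for every datapoint and uses order $N$ sequential communication rounds, whose cost we did not charge. Finding the trade-off in fixed dimension, or with transmission energy included, remains open.

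## Appendix

### A. Proof of Lemma 1

Let $\pi$ be the order and $w_1=0,w_2,\dots$ the iterates. Let $A$ be the quantity to be bounded, and put
$$G=\frac1N\sum_t\mathbb E\|\nabla h_{\pi(t)}(w_t)\|^2\le2A+2V.$$

Fix $t$, and let $w_t^s$ be the $t$-th iterate after exchanging $\pi(s)$ and $\pi(t)$. For $s\ge t$ it equals $w_t$. Projected gradient steps of this size are nonexpansive, so for $s<t$,
$$\|w_t-w_t^s\|\le\eta\big(\|\nabla h_{\pi(s)}(w_s)\|+\|\nabla h_{\pi(t)}(w_s)\|\big).$$
The two norms on the right have the same distribution.

Exchangeability gives $\mathbb E\langle v_{\pi(t)},w_t^s-w^\star\rangle=\mathbb E\langle v_{\pi(s)},w_t-w^\star\rangle$. The average of the right side over $s\in[N]$ is at least $-2\|\bar v\|$. By Young's inequality,
$$-\mathbb E\langle v_{\pi(t)},w_t-w^\star\rangle\le2\|\bar v\|+\eta(V+G).$$

Co-coercivity gives, with $j=\pi(t)$,
$$\begin{aligned}\|w_{t+1}-w^\star\|^2\le{}&\|w_t-w^\star\|^2-\tfrac{2\eta}\Lambda\|\nabla h_j(w_t)-v_j\|^2\\&-2\eta\langle v_j,w_t-w^\star\rangle+\eta^2\|\nabla h_j(w_t)\|^2.\end{aligned}$$
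Take expectations, sum over $t$, and divide by $\eta N$:
$$\frac{2A}\Lambda\le\frac1{\eta N}+4\|\bar v\|+2\eta V+3\eta G\le\frac1{\eta N}+4\|\bar v\|+8\eta V+6\eta A.$$
The claim follows from $6\eta\le1/\Lambda$. $\square$

### B. Proof of Lemma 2

Define $d(w,w')=\frac1N\sum_j\|\nabla f_j(w)-\nabla f_j(w')\|^2$. Convexity and $1$-smoothness of each $f_j$ give
$$\begin{aligned}d(w,w')&\le\langle\nabla F(w)-\nabla F(w'),w-w'\rangle,\\ d(w,w')&\le2\big[F(w)-F(w')-\langle\nabla F(w'),w-w'\rangle\big].\end{aligned}\tag{5}$$
For $w=P_l(b)$ and $w'=P_l(b')$, subtracting the optimality conditions yields $d(w,w')+\lambda_l\|w-w'\|^2\le\|b-b'\|\|w-w'\|$. Hence
$$d(P_l(b),P_l(b'))+\lambda_l\|P_l(b)-P_l(b')\|^2\le\|b-b'\|^2/\lambda_l.\tag{6}$$
Since $w^\star=P_l(-\lambda_lw^\star)$, it follows that
$$\mathbb E\|b\|^2\lesssim\lambda_l^2\quad\Longrightarrow\quad\mathbb E\,d(P_l(b),w^\star)\lesssim\lambda_l,\quad\mathbb E\|P_l(b)\|^2\lesssim1.\tag{7}$$

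The event $j\in U$ is independent of $U\setminus\{j\}$. So for any nonnegative function $H$ independent of $U$,
$$\mathbb E\sum_{j\in U}H(j,U\setminus\{j\})=\frac q{1-q}\,\mathbb E\sum_{j\notin U}H(j,U)\le2q\,\mathbb E\sum_{j=1}^NH(j,U).\tag{8}$$

Set
$$M_l=\mathbb E\sum_{j\in U}\|g_j-\mu_j^l(U\setminus\{j\})\|^2,$$
$$W_l=\mathbb E\sum_{j\in U}\sum_{k\in U\setminus\{j\}}\|\mu_j^l(U\setminus\{j\})-\mu_j^l(U\setminus\{j,k\})\|^2.$$
We show by induction that $M_l+W_l\lesssim qN\lambda_l$. Initially $M_0\le qN$ and $W_0=0$.

Assume the claim for $l-1$. The variables $\nu_{l,j}$ are independent and centered, and are independent of $U$ and $\mu^{l-1}$. Therefore
$$\mathbb E\|b_l(U)\|^2\le\frac{M_{l-1}}{cN^2},\qquad \mathbb E\sum_{k\in U}\|b_l(U)-b_l(U\setminus\{k\})\|^2\le\frac{M_{l-1}+W_{l-1}}{cN^2}.$$
Both right sides are $\lesssim q\lambda_{l-1}/N=\lambda_l^2$. With (6), this proves both assertions of the lemma at level $l$.

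Finally, (8), followed by (7) and (6) respectively, gives
$$M_l\le2qN\,\mathbb E\,d(z_l(U),w^\star)\lesssim qN\lambda_l,$$
$$W_l\le2qN\,\mathbb E\sum_{k\in U}d(z_l(U),z_l(U\setminus\{k\}))\lesssim qN\lambda_l.\qquad\square$$

### C. Proof of Proposition 1

We first prove (a), ignoring the budget. Define
$$\Phi_l(w)=F(w)+\langle\hat b_l,w\rangle+\tfrac{\lambda_l}2\|w\|^2,\qquad\tilde w_l=P_l(\hat b_l),\qquad\Gamma_l=\mathbb E\|\hat b_l-b_l(U)\|^2,$$
and set $\Gamma_0=0$. Let $Y_l=\frac1N\sum_j\|\mu_j-g_j\|^2$ after stage $l$, so that $Y_0\le1=\epsilon_0$. We prove by induction that
$$\Gamma_l\lesssim q^{p-l}\lambda_l^2,\qquad\mathbb E[\Phi_l(\hat w_l)-\Phi_l(\tilde w_l)]\lesssim o_l,\qquad\mathbb EY_l\lesssim\epsilon_l,\tag{9}$$
where the last bound is claimed only for $l<p$.

*Pass.* Condition on the past and on the weights $\omega_j$, and apply Lemma 1 with $\Lambda=1/c$. Since $\sum_jg_j=0$,
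$$v_j=\omega_j(g_j-\mu_j)+\bar\mu,\qquad\|\bar\mu\|^2\le Y_{l-1},\qquad\bar v=\frac1N\sum_{j\in U}\nu'_{l,j}(g_j-\mu_j).$$
Thus $\mathbb EV\lesssim\epsilon_{l-1}$ and $\mathbb E\|\bar v\|\lesssim\sqrt{\epsilon_{l-1}/N}=\epsilon_l$. Given $U$ and the earlier stages, $a_j$ is independent of $\omega_j$, and $\mathbb E\omega_j^2\ge1$. Lemma 1 therefore gives
$$\frac1N\sum_j\mathbb E\|\nabla f_j(a_j)-g_j\|^2\lesssim\epsilon_l.\tag{10}$$

*Estimate.* Independence of the $\nu_{l,j}$ and (10) give
$$\Gamma_l\lesssim N^{-2}\Big(N\epsilon_l+\mathbb E\sum_{j\in U}\|\mu_j-\mu_j^{l-1}(U\setminus\{j\})\|^2\Big).$$
For $l=1$, the sum is zero. For $l\ge2$, compare the values of $\nabla f_j$ successively at
$$\hat w_{l-1},\qquad\tilde w_{l-1},\qquad z_{l-1}(U),\qquad z_{l-1}(U\setminus\{j\}).$$
For the first two differences, enlarge the sum from $U$ to $[N]$. By (5) and (9), the first contributes $\lesssim No_{l-1}$. By (6), the second contributes at most $N\Gamma_{l-1}/\lambda_{l-1}$. By smoothness and Lemma 2, the third contributes $\lesssim1$.

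Since $1/N\le\epsilon_l\le o_{l-1}$, inequality (1) and the induction hypothesis give
$$\Gamma_l\lesssim\frac1N\Big(o_{l-1}+\frac{\Gamma_{l-1}}{\lambda_{l-1}}\Big)\lesssim\frac{q^{p-l+1}\lambda_{l-1}}N=q^{p-l}\lambda_l^2.$$
Together with Lemma 2, this shows $\mathbb E\|\hat b_l\|^2\lesssim\lambda_l^2$.

*Correct.* Condition on everything before Step 3. Its gradient estimate $G_J(w)$ is unbiased for $\nabla\Phi_l(w)$ and is the gradient of a convex $2$-smooth function. With $\sigma_*^2=\mathbb E_J\|G_J(\tilde w_l)\|^2$, it satisfies
$$\mathbb E_J\|G_J(w)\|^2\le8[\Phi_l(w)-\Phi_l(\tilde w_l)]+2\sigma_*^2.$$
For large $N$ we have $s\epsilon_l\ge1$, so the step size satisfies $\eta\le1/8$. Expanding the squared distance to $\tilde w_l$, telescoping, and using convexity gives the conditional bound
$$\mathbb E[\Phi_l(\hat w_l)-\Phi_l(\tilde w_l)]\le\frac{\|\tilde w_l\|^2}{\eta s}+2\eta\sigma_*^2.\tag{11}$$
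Because $G_J(\tilde w_l)$ has mean zero, $\sigma_*^2\le\frac1N\sum_j\|\nabla f_j(\tilde w_l)-\nabla f_j(a_j)\|^2$. By (7) and (10), $\mathbb E\sigma_*^2\lesssim\lambda_l+\epsilon_l\lesssim\epsilon_l$ and $\mathbb E\|\tilde w_l\|^2\lesssim1$. The expectation of (11) is thus $\lesssim\sqrt{\epsilon_l/s}\lesssim o_l$.

*Store.* By (10), (5), and (7),
$$\mathbb EY_l\lesssim\epsilon_l+\mathbb E\,d(\hat w_l,w^\star)\lesssim\epsilon_l+o_l+\lambda_l\lesssim\epsilon_l.$$
This proves (9).

*Output.* Since $\Phi_p(\tilde w_p)\le\Phi_p(w^\star)$, Young's inequality gives
$$F(\hat w_p)-F(w^\star)\le\Phi_p(\hat w_p)-\Phi_p(\tilde w_p)+\lambda_p+\|\hat b_p\|^2/\lambda_p.$$
The expectation is $\lesssim o_p+\lambda_p\lesssim\lambda_p$.

*Budget.* Device $i$ makes at most $pN_i-X_1+X_2+2X_3$ evaluations. Here $X_1$ counts its datapoints in $U$, $X_2$ counts their sampled evaluations in Steps 1–2, and $X_3$ counts its samples in Step 3. The means are $qN_i$, $2pcqN_i$, and $psN_i/N\le2pcqN_i$. The mean total is therefore at most $(p-5q/8)N_i$.

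Each $X_k$ is a sum of independent variables in $[0,2p]$, with mean $\asymp qN_i\ge N^{1/4}$. By Chernoff and union bounds, every device respects the budget $p-q/2$ except with probability at most $1/N$. All sampling can be done in advance. If a budget would be exceeded, output $0$ instead. This adds at most $1/N\le\lambda_p$ to the expected gap, and proves (a).

For (b), take $U=\emptyset$, so that $\hat b_l=0$. Run Step 3 only at $l=p$, without the regularizer and with $s=\lceil qN/5\rceil$. The pass argument gives (10) at every stage. Inequality (11), with $w^\star$ in place of $\tilde w_p$, gives gap $\lesssim o_p$. The same concentration argument enforces the budget $p+q$. $\square$

### D. Proof of Lemma 3

Part (i) holds by direct substitution, with
$$Z^\kappa(\mathbf c)=\bar c\,\theta+\sqrt{\kappa/N}\sum_j(c_j-\bar c)e_j.$$

For (ii), take $c_j=(N/k)\mathbb 1[j\in K]$. Then $Z^\kappa(\mathbf c)\perp v$ and $\|Z^\kappa(\mathbf c)-\theta\|^2\le\kappa N/k$. This gives the first inequality.

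The coordinates $\langle e_j,v\rangle$ sum to zero and are equal for all $j\in K$. Hence $\langle\bar e,v\rangle=0$, and $|\langle e_j,v\rangle|\le\|v\|/\sqrt k$ for $j\in K$. This gives the second. $\square$

### E. Proof of Lemma 4

Fix a block of dimension $n$, condition on the other isometries, and drop the subscript $b$. At time $t$, reveal $Q^\top w^t$. If an evaluation is made, this determines its value and its block gradient $v^t$; then reveal $Qv^t$. These observations determine everything the method sees.

Let $K_t\subseteq\mathbb R^D$ be the span of the earlier vectors $w^s$ and $Qv^s$. Given the observations before time $t$, the law of $Q$ is invariant under orthogonal maps fixing $K_t$ pointwise. This follows by induction, because each of $w^s$ and $v^s$ is determined before its image is revealed. Conditioning on $Q^\top w^s$ preserves invariance under the maps that also fix $w^s$. Conditioning on $Qv^s$ preserves invariance under those that also fix the revealed vector.

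Let $\zeta_t$ be the normalized component of $w^t$ orthogonal to $K_t$, or zero if there is none. Invariance gives $\mathbb E\|Q^\top\zeta_t\|^2\le n/(D-2M)$. We may assume $\varepsilon\le1$. For large $D$, Markov's inequality shows that with probability at least $1/2$, every block satisfies $\sum_t\|Q^\top\zeta_t\|^2\le\varepsilon^2/4$.

Write $w^t=Qv+z$, with $v\in V^t$ and $z\in\operatorname{span}\{\zeta_1,\dots,\zeta_t\}$. The nonzero $\zeta_s$ are orthonormal, so $\|Q^\top z\|\le\varepsilon\|z\|/2$. Also,
$$\|w^t\|\ge\|(I-QQ^\top)z\|\ge\|z\|/2.$$
Hence $\|Q^\top w^t-v\|=\|Q^\top z\|\le\varepsilon\|w^t\|$. $\square$

### F. Proof of Proposition 2

In (3), choose the weights and a target vector $g$ for the final block as follows:

- For (a), take $m=\lambda_p$, $m'=0$, and $g=(\theta,0)$.
- For (b), take $m=m'=\sqrt{u'/(qN)}\asymp o_p$ and $g=(\theta,\theta)$.

By (1), $m\le\lambda_p$ in both cases. It suffices to prove a gap $\gtrsim m$. Put $\iota=N^{-2^{-p}}/q$, which tends to zero uniformly. For large $N$, direct substitution gives
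$$\frac{u'}{\lambda_{p-1}}\le\iota,\qquad\frac m{uq}\le2\iota,\qquad\Big(\frac{m'}{u'}\Big)^2\le\frac\iota{\kappa_0},\qquad\frac{\lambda_l(\kappa)}{\lambda_{l-1}(\kappa)}\le\iota,\tag{12}$$
where the last bound holds for $\kappa\le1$ and $1\le l\le p$.

**Step 1: The losses.** Consider a link in (3) with weights $(u_0,m_0)$ and vector $\xi$. In every case $m_0^2\|\xi\|^2\le4u_0\le4$. So the link is convex, $O(1)$-Lipschitz, and $O(1)$-smooth. The linear terms in the chains have gradient norm at most $\sqrt2$.

Embed the blocks as in Lemma 4. Write $w_{\rm f}$ and $Q_{\rm f}$ for the final block and its isometry. Let $\operatorname{hub}(s)=s^2/2$ for $0\le s\le3$, and $3s-9/2$ for $s>3$. Let $\mathcal C$ be the set where every block has norm at most $9$. Define
$$H_j(w)=\varphi_j((Q_b^\top w_b)_b)+m\operatorname{hub}(\|w_{\rm f}\|),$$
$$\Pi(w)=B\Big(\sqrt{1+\operatorname{dist}(w,\mathcal C)^2}-1.1\Big),\qquad f_j=\Pi+\chi(H_j-\Pi).$$

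We have $H_j(0)=0$, and $H_j$ is $O(1)$-Lipschitz. So for a sufficiently large constant $B=B(p)$, we have $\Pi\le H_j-1$ on $\mathcal C$, and $\Pi\ge H_j+1$ at distance at least $1$ from $\mathcal C$. Consequently $f_j\ge H_j$ everywhere, $f_j=H_j$ on $\mathcal C$, and $f_j=\Pi$ whenever some block has norm above $10$.

The map $(a,b)\mapsto b+\chi(a-b)$ is convex and nondecreasing in both arguments, so $f_j$ is convex. Both $H_j$ and $\Pi$ have bounded Lipschitz gradients, and hence so does $f_j$.

**Step 2: The optimum.** Apply (2) to every link and average over $j$. The vectors $\xi_j^\kappa$ average to $\theta$, and $u+u'=\lambda_{p-1}$, so all gate terms cancel. This gives
$$F(w)\ge\text{const}-m\langle Q_{\rm f}g,w_{\rm f}\rangle+m\operatorname{hub}(\|w_{\rm f}\|).$$
The right side is minimized at $w_{\rm f}=Q_{\rm f}g$. Let $w^\star$ have this final block, and have $9Q_b\theta$ in every other block. Then $w^\star\in\mathcal C$, and (12) shows that every link is saturated there. Equality therefore holds at $w^\star$, which minimizes $F$.

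The right side is convex, and is quadratic within distance $1$ of its minimizer. Thus
$$F(w)-F(w^\star)\ge\tfrac m2\min\{1,\|w_{\rm f}-Q_{\rm f}g\|\}^2.\tag{13}$$
Since $\|w^\star\|\le9\sqrt{2p}$, rescaling by constants depending on $p$ gives Assumption 1.

**Step 3: Progress along the chains.** Fix the method's random seed. An evaluation with a block of norm above $10$ can be answered from the known function $\Pi$, so we discard it. Every other evaluation can be simulated by one evaluation of the embedded $\varphi_j$.

Apply Lemma 4, treating the outputs as further chosen points, and work on its event. Choose $\varepsilon$ so small that moving each block by $10\varepsilon$ changes every gate and every link argument by at most $0.1$.

Consider either chain, with its parameter $\kappa$. Let $T_0=1$. Let $T_l$ be the first evaluation at which a link containing the gate of block $l$ is active, with $T_l=\infty$ if there is none. We claim that
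$$T_l\ge T_{l-1}+(1-100\kappa)N.\tag{14}$$

Suppose $T_l<\infty$. Call the later blocks of this chain *downstream*. Include $y,y'$ for the first chain, and $y'$ for the second. By induction on time, no downstream coordinate receives a nonzero gradient before $T_l$. Indeed, as long as this holds, those coordinates of each query are within $10\varepsilon$ of zero. Every link containing a downstream gate is then inactive, because all gates are at most $10$.

At time $T_l$, activity therefore forces the gate of block $l$ to exceed $1.9$. The projection $v$ of that block onto its gradient span satisfies $\langle\theta,v\rangle>1$ and $\|v\|\le10$. This span lies in the span of the $\xi_j^\kappa$ with $j$ evaluated during $[T_{l-1},T_l)$. By Lemma 3(ii), fewer than $100\kappa N$ indices are missing from this interval. This proves (14).

Call the evaluations from time $T_{p-1}$ of the first chain onwards the *last phase*. Only these can have a nonzero final-block gradient of $\varphi_j$. Applying (14) to both chains gives
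$$\begin{aligned}\#\{\text{last-phase evaluations}\}&\le\big[T-(p-1)(1-100q)N\big]_+,\\ \#\{\text{evaluations with active signal link}\}&\le\big[T-p(1-100\kappa_0)N\big]_+.\end{aligned}\tag{15}$$

**Step 4: The final block.** Let $V$ be the span of all final-block gradients of $\varphi_j$ obtained. We show that $\operatorname{dist}(g,V)\gtrsim1$.

*Case 1: a set $K$ of $k\ge qN$ indices is unvisited in the last phase.* By (15), this always happens in (a). Take $c_j=(N/k)\mathbb 1[j\in K]$ and $Z=(Z^q(\mathbf c),0)$. By Lemma 3(i),
$$Z\perp V,\qquad\langle Z,g\rangle=1,\qquad\|Z\|^2\le2.$$

*Case 2: fewer than $qN$ indices are unvisited.* We are then in (b), and the last phase has at most $(1+100pq)N$ evaluations. From now on, count only visits in the last phase. Let $A$ contain every index visited more than once, and every index first visited when fewer than $qN$ indices were still unvisited. Then
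$$|A|\le(100p+1)qN+qN\le101pqN.$$

The only visit to an index $j\notin A$, if there is one, has final-block gradient
$$-m\big(\alpha_j\xi_j^q,\ \alpha'_j\xi_j^{1/q}\big).$$
Here $\alpha_j,\alpha'_j\in[0,1]$ are the values of $\chi'$ in the mask and signal links. We claim that $\alpha'_j>0$ implies $\alpha_j=1$.

Just before this visit, at least $qN$ indices, including $j$, are unvisited. Let $(v,v')$ be the projection of $(y,y')$ onto the current gradient span. Lemma 3(ii) gives
$$|\langle\xi_j^q,v\rangle|\le20/q,\qquad|\langle\xi_j^{1/q},v'\rangle|\le20.$$
By (12) and the choice of $\varepsilon$, the mask and signal arguments are within $0.2$ of $\gamma-3$ and $\gamma+\gamma'-16$, respectively. If the signal is active, then $\gamma'\le10$ forces $\gamma>4.8$. The mask argument then exceeds $1$, which proves the claim.

Set $\alpha'_j=0$ for unvisited indices, and define
$$c'_j=\mathbb 1[j\notin A],\qquad c_j=\begin{cases}-\alpha'_j,&j\notin A,\\0,&j\in A,\end{cases}\qquad Z=\big(Z^q(\mathbf c),Z^{1/q}(\mathbf c')\big).$$
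The vector $Z$ is orthogonal to every gradient from $A$. Its inner product with the gradient from $j\notin A$ is $-m\alpha'_j(1-\alpha_j)=0$. Hence $Z\perp V$.

Lemma 3(i) gives $\|Z\|^2\le3+|A|/(qN)\le3+101p$. By (15) and $q\le\kappa_0=1/(500p)$,
$$\langle Z,g\rangle=\frac1N\sum_{j\notin A}(1-\alpha'_j)\ge1-101pq-(q+100p\kappa_0)\ge\tfrac12.$$

In both cases, $\operatorname{dist}(g,V)\ge d_p:=1/(2\sqrt{3+101p})$. Take also $\varepsilon\le d_p/6$. Any output with $\|w_{\rm f}-Q_{\rm f}g\|\le1$ has $\|w_{\rm f}\|\le3$, and therefore
$$\|w_{\rm f}-Q_{\rm f}g\|\ge\|Q_{\rm f}^\top w_{\rm f}-g\|\ge d_p-3\varepsilon\ge d_p/2.$$
By (13), every output has gap at least $md_p^2/8$. This holds with probability at least $1/2$ for every seed. Averaging over seeds gives a fixed choice of isometries with expected gap $\gtrsim m$. $\square$

### G. Proof of Theorem 1

For the upper bound, use Proposition 1 as follows.

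- If $r<p-1/4$, use (b) with $p-1$ in place of $p$ and $q=1/2$.
- If $p-1/4\le r\le p+q_*$, use (a) with $q=\max\{q_*,2(p-r)\}$.
- If $r>p+q_*$, use (b) with $q=r-p$.

For the lower bound, use Proposition 2 as follows.

- If $r\le p-100pq_*$, use (a) with $q=\min\{\kappa_0,(p-r)/(100p)\}$.
- If $p-100pq_*<r\le p+\kappa_0$, use (b) with $q=\max\{q_*,r-p\}$.
- If $r>p+\kappa_0$, use (a) with $p+1$ in place of $p$ and $q=1/(500(p+1))$.

Since $o_p=\lambda_p$ at $q=q_*$, each bound agrees with (4) up to a constant depending on $p$. $\square$

### H. Proof of Corollary 1

For the upper bound, use budget $r$ on every device. For the lower bound, place the hard instance on the stated device $i$, and give all other devices zero losses. The global gap is then $N_i/N\ge\rho$ times the gap on that device. Replacing $N$ by $N_i\in[\rho N,N]$ changes (4) by a factor bounded in terms of $p$ and $\rho$. $\square$
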